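\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Sharp conditions for H\"older continuity]{Sharp conditions for the everywhere H\"older continuity of minimizers of non-convex vectorial functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove everywhere H\"older continuity for the vector-valued local minimizers of
\[
\int_\Omega \sum_{i=1}^m|\nabla u^i|^p+G(x,u,\nabla u)\,dx,\qquad 1<p<n,
\]
assuming only a bound on the size of $G$: it may grow like $\varepsilon\sum_i|\nabla u^i|^p$, with $\varepsilon$ small, and critically in $u$. The leading part may be replaced by a non-convex density which is merely measurable in $x$. Earlier theorems for this class required gradient growth below $p^2/n$. Under Granucci's H\"older condition on $G$ we find the necessary and sufficient integrability of the coefficients, and the optimal Sobolev and H\"older exponents. For $p=2$ and $m\ge n$ we show that the exact bound on the coupling is $\varepsilon<1/(2n-3)$, and we compute the best H\"older exponent.
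\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the continuity of the local minimizers of
\begin{equation}\label{J}
J(u,\Omega)=\int_\Omega f(x,u,\nabla u)+G(x,u,\nabla u)\,dx .
\end{equation}
Here $\Omega\subset\R^n$ is open, $u\in W^{1,p}_{loc}(\Omega,\R^m)$, $m\ge1$, $1<p<n$ and $p^*=np/(n-p)$. The model leading part is $f=e$, where
\[
e(\xi)=\sum_{i=1}^m|\xi^i|^p
\]
and $\xi^1,\dots,\xi^m$ are the rows of $\xi\in\R^{m\times n}$. We call $u$ a local minimizer if $J(u,B)\le J(v,B)$ for every ball $B\Subset\Omega$ and every $v\in u+W^{1,p}_0(B,\R^m)$. The densities $f$ and $G$ are Carath\'eodory functions. Terms depending on $x$ alone do not affect minimality, so we normalize $f(x,0,0)=G(x,0,0)=0$. The hypotheses below are understood for almost every $x$ and all values of the other variables.

\begin{description}
\item[H.1] There is $L\ge1$ such that, for $i=1,\dots,m$,
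\[
f(x,s,\xi)-f(x,t,\eta)\ge|\xi^i|^p-L|\eta^i|^p
\]
whenever $s^j=t^j$ and $\xi^j=\eta^j$ for all $j\ne i$.

\item[H.2] There is $\varepsilon\ge0$ such that
\[
|G(x,s,\xi)|\le\varepsilon\, e(\xi)+\Psi(x,s),\qquad
\Psi(x,s)=\sum_{k=1}^{k_0}h_k(x)(1+|s|)^{\gamma_k},
\]
where $0\le h_k\in L^{\kappa_k}_{loc}(\Omega)$, $\frac np<\kappa_k\le\infty$ and $0\le\gamma_k\le p^*(1-\frac1{\kappa_k})$. We put $\delta_\Psi=1-n/(p\min_k\kappa_k)\in(0,1]$.
\end{description}

Changing one component at a time, we see that H.1 implies $e\le f\le Le$. Hypothesis H.1 holds for $f=\sum_if_i(x,s^i,\xi^i)$ if $|\xi^i|^p\le f_i\le L|\xi^i|^p$. It also allows some large couplings of order $p$, such as $f=e(\xi)+c(x,s,\xi)\min_j|\xi^j|^p$ with $0\le c\le L-1$. Our main result is the following.

\begin{theorem}\label{T1}
There exist $\varepsilon_0,\delta_0\in(0,1)$, depending only on $n$, $p$ and $L$, with the following property. If H.1 holds and H.2 holds with $\varepsilon\le\varepsilon_0$, then every local minimizer of \eqref{J} belongs to $C^{0,\delta}_{loc}(\Omega,\R^m)$, where $\delta=\min\{\delta_0,\delta_\Psi\}$.
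\end{theorem}

In particular every $G$ with $|G|\le C|\xi|^q+\Psi$ and $q<p$ is admitted. No convexity and no modulus of continuity is required of $f$ or $G$. Some bound on $\varepsilon$ is necessary for every $p\in(1,n)$, see Remark \ref{rem}. Theorem \ref{T1} contains the main theorem of Granucci \cite{Gr1}, and it is deduced from an energy decay estimate. For $B_R=B_R(x_0)\Subset\Omega$ let
\begin{gather*}
D(R)=\int_{B_R}e(\nabla u)\,dx,\\
P(R)=\sup\Big\{\int_{B_R}\Psi(x,v)\,dx:\ v\in u+W_0^{1,p}(B_R,\R^m),\ \int_{B_R}e(\nabla v)\,dx\le D(R)\Big\}.
\end{gather*}
The function $P$ is finite by Sobolev's inequality. It is nondecreasing, because a competitor can be extended by $u$ to a larger ball.

\begin{theorem}\label{T2}
There exist $C_*\ge1$ and $\bar\delta\in(0,1)$, depending only on $n$, $p$ and $L$, such that, under H.1 and H.2, every local minimizer of \eqref{J} satisfies
\[
D(\varrho)\le\Big[C_*\Big(\frac\varrho R\Big)^{n-p+p\bar\delta}+4\varepsilon\Big]D(R)+4P(R)
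\]
for all $B_R(x_0)\Subset\Omega$ and $0<\varrho\le R$.
\end{theorem}

For the model leading part we obtain two optimal statements. The first uses a weakened form of the hypothesis of \cite{Gr1}.

\begin{description}
\item[H.3] There are $0<\alpha\le1$, $0<\beta<p$, $q_2\ge0$ and nonnegative functions $a\in L^{\sigma_1}_{loc}(\Omega)$, $b\in L^{\sigma_2}_{loc}(\Omega)$, with $1\le\sigma_1,\sigma_2\le\infty$, such that
\begin{align*}
|G(x,s,0)-G(x,t,0)|&\le a(x)|s-t|^\alpha,\\
|G(x,s,\xi)-G(x,s,0)|&\le b(x)(1+|s|)^{q_2}(1+|\xi|)^\beta .
\end{align*}
\end{description}
We set
\[
r_1=\frac{(p-\alpha)\,n\sigma_1}{n-\alpha\sigma_1},\qquad r_2=(p-\beta)\sigma_2,\qquad r_*=\min\{r_1,r_2\},
\]
with $r_1=\infty$ if $\alpha\sigma_1\ge n$. The inequality $r_*>n$ is equivalent to
\begin{equation}\label{sharp}
\sigma_1>\frac np\qquad\text{and}\qquad\sigma_2>\frac n{p-\beta}.
\end{equation}

\begin{theorem}\label{T3}
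Let $f=e$.
\begin{enumerate}
\item[(i)] Assume H.3, \eqref{sharp} and
\begin{equation}\label{crit}
\frac\beta p+\frac{q_2}{p^*}+\frac1{\sigma_2}\le1 .
\end{equation}
Then every local minimizer belongs to $W^{1,r}_{loc}(\Omega,\R^m)$, and so to $C^{0,1-n/r}_{loc}(\Omega,\R^m)$, for every finite $r$ with $n<r\le r_*$.
\item[(ii)] If $r_*<\infty$, there are a density $G$ satisfying H.3 and a local minimizer which is not in $C^{0,\delta}_{loc}$ for any $\delta>\max\{0,1-n/r_*\}$. In particular, H\"older continuity can fail whenever \eqref{sharp} fails.
\end{enumerate}
\end{theorem}

Condition \eqref{crit} follows from \eqref{sharp} when $q_2\le p-\beta$, since $\frac1{p^*}+\frac1n=\frac1p$. The second optimal statement determines the admissible size of the coupling when $p=2$.

\begin{theorem}\label{T4}
Let $p=2<n$, $f=|\xi|^2$ and $0<\varepsilon<1$, and put
\[
Q=\frac{1+\varepsilon}{1-\varepsilon},\qquad \delta_Q=Q-\sqrt{(Q-1)(Q+n-1)} .
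\]
\begin{enumerate}
\item[(i)] If H.2 holds with $\varepsilon<\frac1{2n-3}$, then $0<\delta_Q<1$ and every local minimizer belongs to $C^{0,\delta}_{loc}(\Omega,\R^m)$. Here $\delta=\min\{\delta_Q,\delta_\Psi\}$ if $\delta_Q\ne\delta_\Psi$, and $\delta$ is any number in $(0,\delta_Q)$ otherwise.
\item[(ii)] Let $m\ge n$. There is $G=G(\xi)$ such that $|G(\xi)|\le\varepsilon|\xi|^2$, the density $|\xi|^2+G(\xi)$ is polyconvex, and $u(x)=(|x|^{\delta_Q-1}x,0)$ is a local minimizer in $\R^n$. This map is discontinuous if $\varepsilon=\frac1{2n-3}$, and unbounded near the origin if $\varepsilon>\frac1{2n-3}$.
\end{enumerate}
\end{theorem}

We do not determine the best $\varepsilon_0$ for $p\neq2$ or for $2\le m<n$.

We now compare these statements with earlier work. By De Giorgi's example \cite{DG}, growth conditions alone do not give continuity in the vectorial case. Cupini, Focardi, Leonetti and Mascolo \cite{CFLM} introduced the densities
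\[
\sum_{i=1}^mF_i(x,\xi^i)+G(x,\xi),
\]
with Carath\'eodory functions $F_i$ of $p$-growth. They proved H\"older continuity when $G$ is rank-one convex with growth $q<p^2/n$. They also treated polyconvex $G$ controlled by powers of the minors of order $m-1$. Granucci allowed dependence on $u$ in \cite{Gr2}. In \cite{Gr3} he replaced rank-one convexity by the structure $G(x,s,|\xi^1|,\dots,|\xi^m|)$, again with $q<p^2/n$. These papers place each $u^i$ in a De Giorgi class. The coupling contributes a term $|A|^{1-q/p}$ on a level set $A$, and this is the origin of the bound $p^2/n$.

Theorem \ref{T1} removes this bound, together with the convexity and structure conditions on $G$. The lower order terms which \cite{CFLM,Gr2} allow in the growth conditions of $F_i$ are covered too. After normalizing the coercivity constant, one takes $f_i=\min\{\max\{F_i,|\xi^i|^p\},L|\xi^i|^p\}$ and moves $F_i-f_i$ into $G$.

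Our starting point is \cite[Theorem 1]{Gr1}. There $f=e$ and
\begin{equation}\label{Gr}
\begin{split}
|G(x,s,\xi)-G(x,t,\eta)|\le{}& a(x)|s-t|^\alpha(1+|\xi|+|\eta|)^{q_1}\\
&+b(x)(1+|s|+|t|)^{q_2}|\xi-\eta|^\beta,
\end{split}
\end{equation}
with $0<\alpha,\beta<1$, $0\le q_1<p-\alpha$ and $0\le q_2<p-\beta$. H\"older continuity, with an unspecified exponent, is obtained if
\begin{equation}\label{Grc}
\frac{q_1}p+\frac\alpha{p^*}+\frac1{\sigma_1}<\frac pn,\qquad
\frac\beta p+\frac{q_2}{p^*}+\frac1{\sigma_2}<\frac pn .
\end{equation}
Now \eqref{Gr} implies H.3, and \eqref{Grc} is strictly stronger than \eqref{sharp}. For $\beta\le1$ the examples of Theorem \ref{T3}(ii) satisfy \eqref{Gr} with $q_1=q_2=0$. Hence, in the setting of \cite{Gr1}, \emph{all minimizers are H\"older continuous if and only if \eqref{sharp} holds}, and the exponents $q_1,q_2$ play no role.

A second line of research treats densities which approach a regular convex integrand at infinity; see \cite{CE,DK,FPV,SS} and the recent sharp results of Strong \cite{St} for autonomous densities. We use its method, comparison with $p$-harmonic functions, in Theorem \ref{T3}(i), together with the level set technique of \cite{CP,AM}. That method does not apply to Theorem \ref{T1}, where $f$ is neither convex nor continuous in $x$. We use Ekeland's principle instead, as was done for scalar $\omega$-minima in \cite{DEF}. Our metric is an energy-weighted version of the distance $|\{y\ne z\}|$ used in \cite{Ek}. It produces a quasiminimizer which coincides with $u^i$ outside a set carrying little energy.

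Concerning Theorem \ref{T4}, the bound $\varepsilon<\frac1{2n-3}$ means $Q<\frac{n-1}{n-2}$. For $\Psi=0$, continuity in this range already follows, with a smaller exponent, from Morrey's comparison with the harmonic extension; compare \cite[Theorem 3]{GZ}. What we add is the exact exponent, the lower order terms and the sharpness of the range. Sharp results under ellipticity conditions, which are absent here, go back to \cite{PS,Ko}. Our example uses the null Lagrangian of Lin \cite{Lin}. A maximum of $|\xi|^2$ and a null Lagrangian is also used in \cite[Theorem 3.2]{St}, to produce a non-Lipschitz minimizer in the plane.

\section{Preliminary results}

We write $(g)_B$ for the mean of $g$ over a ball $B$, and $\lambda B$ for the concentric ball with $\lambda$ times the radius.

\subsection{Lemmata}

\begin{lemma}[Ekeland \cite{Ek}]\label{ek}
Let $(X,d)$ be a complete metric space, $I:X\to[0,\infty)$ continuous, $w\in X$ and $\lambda>0$. There is $v\in X$ such that
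\[
I(v)+\lambda d(v,w)\le I(w),\qquad I(v)\le I(z)+\lambda d(z,v)\quad\text{for all }z\in X.
\]
\end{lemma}

This form is obtained by applying the usual one on the closed set $\{I+\lambda d(\cdot,w)\le I(w)\}$. For $z$ outside this set the second inequality follows from the triangle inequality.

\begin{lemma}[{\cite[Lemma 6.1]{Gi}}]\label{abs}
Let $Z\ge0$ be bounded on $[1,2]$, let $A_1,A_2\ge0$ and $\nu>0$, and suppose that $Z(t)\le\frac12Z(s)+A_1(s-t)^{-\nu}+A_2$ for $1\le t<s\le2$. Then $Z(1)\le C(\nu)(A_1+A_2)$.
\end{lemma}

\begin{lemma}\label{conv}
For every $\eta>0$ there is $C_\eta$ such that, for all $y,z\in\R^n$,
\[
|y-z|^p\le\eta|z|^p+C_\eta\big(|y|^p-|z|^p-p|z|^{p-2}z\cdot(y-z)\big).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $|y-z|=1$. The bracket is then continuous, and it is positive by strict convexity. The claim is trivial if $\eta|z|^p\ge1$, and the remaining pairs lie in a compact set.
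\end{proof}

The next lemma is a version of the argument of \cite{CP,AM}.

\begin{lemma}\label{CZ}
Given $\theta>1$ and $A\ge1$, there is $\eta=\eta(n,\theta,A)>0$ with the following property. Let $B_0$ be a ball, $0\le U\in L^1(B_0)$ and $0\le g\in L^\theta(B_0)$. If
\[
\int_{\frac12B}\big(U-A(U)_B\big)_+\,dx\le\eta\int_BU\,dx+\int_Bg\,dx
\]
for every ball $B\subset B_0$, then $U\in L^\theta(\frac12B_0)$.
\end{lemma}

\begin{proof}
We may assume $B_0=B_2(0)$. Put $W=U+g/\eta$, fix $1\le t<s\le2$, and let
\[
\lambda>\lambda_0:=\frac{10^n}{|B_1|(s-t)^n}\int_{B_0}W\,dx .
\]
For $x\in B_t$ and $\frac{s-t}{10}\le\varrho\le s-t$ we have $(W)_{B_\varrho(x)}<\lambda$. So for almost every $x\in B_t\cap\{U>\lambda\}$ there is a largest $\varrho<\frac{s-t}{10}$ with $(W)_{B_\varrho(x)}=\lambda$. Vitali's lemma gives disjoint balls $B^j$ such that the $5B^j$ cover almost all of $B_t\cap\{U>\lambda\}$ and
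\[
10B^j\subset B_s,\qquad (W)_{10B^j}\le\lambda=(W)_{B^j}.
\]
Where $U>2A\lambda$ we have $U\le2(U-A(U)_{10B^j})$. The hypothesis on $10B^j$ therefore gives
\[
\int_{5B^j\cap\{U>2A\lambda\}}U\,dx\le2\cdot10^n\eta\lambda|B^j| .
\]
On the other hand $(W)_{B^j}=\lambda$ implies
\[
\frac\lambda2|B^j|\le\int_{B^j\cap\{4U>\lambda\}}U\,dx+\frac1\eta\int_{B^j\cap\{4g>\eta\lambda\}}g\,dx .
\]
Summing over $j$ and writing $\ell=2A\lambda$, we obtain for $\ell>2A\lambda_0$
\[
\int_{B_t\cap\{U>\ell\}}U\,dx\le4\cdot10^n\Big(\eta\int_{B_s\cap\{8AU>\ell\}}U\,dx+\int_{B_0\cap\{8Ag>\eta\ell\}}g\,dx\Big).
\]
For $\ell\le2A\lambda_0$ we bound the left side by $\int_{B_0}W\,dx$. Multiply by $(\theta-1)\ell^{\theta-2}$ and integrate over $0<\ell<k$. For $Z(t)=\int_{B_t}U\min\{U,k\}^{\theta-1}dx$ this yields
\[
Z(t)\le4\cdot10^n(8A)^{\theta-1}\eta\,Z(s)+\frac{C}{(s-t)^{n(\theta-1)}}\Big(\int_{B_0}W\,dx\Big)^\theta+C\int_{B_0}g^\theta dx ,
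\]
with $C$ independent of $k$. Choose $\eta$ so that the coefficient of $Z(s)$ is $\frac12$, apply Lemma \ref{abs}, and let $k\to\infty$.
\end{proof}

\subsection{Polyconvex functions and null Lagrangians}

A function of $\xi$ is polyconvex if it is a convex function of the minors of $\xi$. The maximum of two such functions is polyconvex. For $m\ge n$ let
\[
N(\xi)=\sum_{\substack{i,j=1\\ i\ne j}}^n\big(\xi^i_i\xi^j_j-\xi^i_j\xi^j_i\big).
\]
Estimating each product by half the sum of the squares, we get
\begin{equation}\label{N1}
N(\xi)\le(n-1)|\xi|^2 .
\end{equation}
Since $N$ is a sum of $2\times2$ minors, it is a null Lagrangian \cite{Da}: for $u\in W^{1,2}(B,\R^m)$,
\begin{equation}\label{N2}
\int_BN(\nabla v)\,dx=\int_BN(\nabla u)\,dx\qquad\text{if }v\in u+W^{1,2}_0(B,\R^m).
\end{equation}

\subsection{Sobolev functions and quasiminimizers}

We recall that $\nabla y=\nabla z$ almost everywhere on $\{y=z\}$ for Sobolev functions $y,z$. We also use Morrey's theorem \cite{Gi}: if $0<\delta<1$ and $D(R)\le CR^{n-p+p\delta}$ for small $R$, locally uniformly in the centre, then $u\in C^{0,\delta}_{loc}$.

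\begin{definition}
A scalar function $v\in W^{1,p}(B)$ is a $K$-quasiminimizer in $B$ if
\[
\int_{\{z\ne v\}}|\nabla v|^p\,dx\le K\int_{\{z\ne v\}}|\nabla z|^p\,dx\qquad\text{for all }z\in v+W^{1,p}_0(B).
\]
\end{definition}

\begin{theorem}[{\cite{GG}, \cite[Chapter 7]{Gi}}]\label{GG}
There are $C_*\ge1$ and $\bar\delta\in(0,1)$, depending only on $n,p,K$, such that every $K$-quasiminimizer $v$ in $B_R$ satisfies
\[
\int_{B_\varrho}|\nabla v|^p\,dx\le C_*\Big(\frac\varrho R\Big)^{n-p+p\bar\delta}\int_{B_R}|\nabla v|^p\,dx,\qquad0<\varrho\le R .
\]
\end{theorem}

This is De Giorgi's oscillation estimate combined with the inequalities of Caccioppoli and Poincar\'e.

\begin{theorem}[\cite{DB,Le}]\label{lip}
If $v\in W^{1,p}(B)$ is $p$-harmonic, then
\[
\sup_{\frac12B}|\nabla v|^p\le C(n,p)\,(|\nabla v|^p)_B .
\]
\end{theorem}

\section{The proof of Theorem \ref{T2}}

We first show that every Sobolev function has a quasiminimal replacement which saves a fixed proportion of the energy on the set where the two differ.

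\begin{lemma}\label{repl}
Let $B$ be a ball, $w\in W^{1,p}(B)$ and $K>1$. There is a $K$-quasiminimizer $v\in w+W_0^{1,p}(B)$ such that
\begin{equation}\label{gain}
K\int_{\{v\ne w\}}|\nabla v|^p\,dx\le\int_{\{v\ne w\}}|\nabla w|^p\,dx .
\end{equation}
\end{lemma}

\begin{proof}
On $X=w+W^{1,p}_0(B)$ define
\[
d(y,z)=\int_{\{y\ne z\}}|\nabla y|^p+|\nabla z|^p\,dx,\qquad I(y)=\int_B|\nabla y|^p\,dx .
\]
Since the gradients agree almost everywhere on $\{y=z\}$,
\begin{equation}\label{dd}
\int_B|\nabla y-\nabla z|^pdx\le2^{p-1}d(y,z),\qquad I(y)-I(z)=\int_{\{y\ne z\}}|\nabla y|^p-|\nabla z|^p\,dx .
\end{equation}
In particular $d(y,z)=0$ only if $y=z$. The inequality $d(y,z)\le d(y,\zeta)+d(\zeta,z)$ holds for the integrands almost everywhere. Indeed, where $y\ne z$, either $\zeta$ differs from both, or it agrees with exactly one of them and has the same gradient as that one. Thus $d$ is a metric, and $|I(y)-I(z)|\le d(y,z)$.

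Let $(z_k)$ be a Cauchy sequence for $d$. By \eqref{dd} it converges in $W^{1,p}$ to some $z\in X$. Along a subsequence $(z_{k_l})$ the functions and their gradients converge almost everywhere. At almost every point where $z_k\ne z$ we have $z_k\ne z_{k_l}$ for large $l$. Fatou's lemma gives $d(z_k,z)\le\liminf_ld(z_k,z_{k_l})$, and the right side tends to $0$ as $k\to\infty$. So $(X,d)$ is complete.

Apply Lemma \ref{ek} with $\lambda=\frac{K-1}{K+1}$. By \eqref{dd} its two conclusions read
\begin{align*}
(1+\lambda)\int_{\{v\ne w\}}|\nabla v|^pdx&\le(1-\lambda)\int_{\{v\ne w\}}|\nabla w|^pdx,\\
(1-\lambda)\int_{\{z\ne v\}}|\nabla v|^pdx&\le(1+\lambda)\int_{\{z\ne v\}}|\nabla z|^pdx\qquad(z\in X).
\end{align*}
Since $\frac{1+\lambda}{1-\lambda}=K$, the lemma follows.
\end{proof}

Let $u$ be a local minimizer and $B_R\Subset\Omega$. For each $i$ let $v^i$ be the replacement of $u^i$ in $B_R$ with $K=2L$. Put
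\[
v=(v^1,\dots,v^m),\qquad E_i=\{v^i\ne u^i\},\qquad S=\sum_{i=1}^m\int_{E_i}|\nabla u^i|^p\,dx .
\]
By \eqref{gain} we have $\int_{B_R}e(\nabla v)\,dx\le D(R)$. Hence both $u$ and $v$ are admissible in the definition of $P(R)$.

Let $w_i=(v^1,\dots,v^i,u^{i+1},\dots,u^m)$, so that $w_0=u$ and $w_m=v$. Almost everywhere outside $E_i$ the maps $w_{i-1}$ and $w_i$ agree, together with their gradients. On $E_i$ we use H.1, and then \eqref{gain}:
\begin{align*}
\int_{B_R}f(x,w_{i-1},\nabla w_{i-1})-f(x,w_i,\nabla w_i)\,dx&\ge\int_{E_i}|\nabla u^i|^p-L|\nabla v^i|^p\,dx\\
&\ge\frac12\int_{E_i}|\nabla u^i|^p\,dx .
\end{align*}
We sum over $i$ and use $J(u,B_R)\le J(v,B_R)$ and H.2. This gives
\[
\frac S2\le\int_{B_R}G(x,v,\nabla v)-G(x,u,\nabla u)\,dx\le2\varepsilon D(R)+2P(R).
\]
Finally $\nabla u^i=\nabla v^i$ almost everywhere outside $E_i$. Applying Theorem \ref{GG} to each $v^i$, we conclude that
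\[
D(\varrho)\le\int_{B_\varrho}e(\nabla v)\,dx+S\le C_*\Big(\frac\varrho R\Big)^{n-p+p\bar\delta}D(R)+4\varepsilon D(R)+4P(R).
\]
This proves Theorem \ref{T2}. \qed

\section{Proof of Theorem \ref{T1}}

Since $\Psi$ may have critical growth, we iterate the energy and the mean value of $u$ together.

\begin{lemma}\label{iter}
Let $u\in W^{1,p}_{loc}(\Omega,\R^m)$ and let $\Psi$ be as in H.2. Suppose that, for some $\tau,\delta'\in(0,1)$ and $C_0>0$,
\begin{equation}\label{step}
D(\tau R)\le\tau^{n-p+p\delta'}D(R)+C_0P(R)\qquad\text{for all }B_R(x_0)\Subset\Omega .
\end{equation}
Let $0<\delta<\delta'$ with $\delta\le\delta_\Psi$, and let $\Sigma\subset\Omega$ be compact. There are $C,R_0>0$ such that, for $x_0\in\Sigma$ and $R\le R_0$,
\[
P(R)\le CR^{n-p+p\delta_\Psi},\qquad D(R)\le CR^{n-p+p\delta}.
\]
\end{lemma}

\begin{proof}
All balls below have centre in $\Sigma$ and radius at most $1$, and lie in a fixed compact subset of $\Omega$. The constants do not depend on the centre. Enlarging $\Psi$, we may assume $\gamma_k=p^*(1-1/\kappa_k)$. Then $\gamma_k>p$, because $\kappa_k>n/p$. Put
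\[
\phi(R)=\big(R^{p-n}D(R)\big)^{1/p},\qquad M(R)=1+|(u)_{B_R}| .
\]

Let $v$ be admissible for $P(R)$. Sobolev's inequality for $v-u$ and the Sobolev--Poincar\'e inequality for $u$ give
\[
\|1+|v|\|_{L^{p^*}(B_R)}\le CR^{n/p^*}(\phi+M).
\]
By H\"older's inequality, and since $(\gamma_k-p)n/p^*=p-n/\kappa_k$,
\begin{equation}\label{P}
\begin{split}
R^{p-n}P(R)&\le C\sum_kR^{p-n/\kappa_k}(\phi+M)^{\gamma_k}\\
&=C\sum_k\big[R^{n/p^*}(\phi+M)\big]^{\gamma_k-p}(\phi+M)^p .
\end{split}
\end{equation}
The square bracket is at most $D(R)^{1/p}+C\|1+|u|\|_{L^{p^*}(B_R)}$, which tends to $0$ with $R$, uniformly in the centre. Hence for every $\omega>0$ there is $R_0$ such that
\begin{equation}\label{om}
\big(C_0(\tau R)^{p-n}P(R)\big)^{1/p}\le\omega\,\big(\phi(R)+M(R)\big)\qquad\text{for }R\le R_0 .
\end{equation}

Let $R_j=\tau^jR_0$, $\phi_j=\phi(R_j)$ and $M_j=M(R_j)$. From \eqref{step} and Poincar\'e's inequality,
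\begin{equation}\label{rec}
\phi_{j+1}\le\tau^{\delta'}\phi_j+\big(C_0(\tau R_j)^{p-n}P(R_j)\big)^{1/p},\qquad M_{j+1}\le M_j+C_1\phi_j,
\end{equation}
where $C_1=C_1(n,m,p,\tau)\ge1$. Put $\Lambda=C_1/(1-\tau^{\delta'})$ and $Y_j=M_j+\Lambda\phi_j$. Then \eqref{om} and \eqref{rec} give
\[
Y_{j+1}\le(1+\Lambda\omega)Y_j .
\]
Let $\nu=p\delta_\Psi/(2p^*)$. We fix $\omega$, and with it $R_0$, so that $1+\Lambda\omega\le\tau^{-\nu}$. Since $Y_0$ is bounded on $\Sigma$, we get $\phi_j+M_j\le C\tau^{-j\nu}$.

We have $\gamma_k\le p^*$ and $p-n/\kappa_k\ge p\delta_\Psi$. So the first line of \eqref{P} yields $R_j^{p-n}P(R_j)\le C\tau^{jp\delta_\Psi/2}$, and
\[
\phi_{j+1}\le\tau^{\delta'}\phi_j+C\tau^{j\delta_\Psi/2}.
\]
Thus $\phi_j$ decays geometrically, and $M_j$ is bounded by \eqref{rec}. Returning to \eqref{P} we find $R_j^{p-n}P(R_j)\le C\tau^{jp\delta_\Psi}$. Consequently
\[
\tau^{-(j+1)\delta}\phi_{j+1}\le\tau^{\delta'-\delta}\,\tau^{-j\delta}\phi_j+C,
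\]
so $\phi_j\le C\tau^{j\delta}$. This proves both estimates for $R=R_j$. They extend to all $R\le R_0$ because $D$ and $P$ are nondecreasing.
\end{proof}

To prove Theorem \ref{T1}, take $C_*$ and $\bar\delta$ from Theorem \ref{T2}. Choose $\tau\in(0,1)$ with $C_*\tau^{p\bar\delta/2}\le\frac12$, and set
\[
\varepsilon_0=\tfrac18\tau^{n-p+p\bar\delta/2},\qquad\delta_0=\bar\delta/4 .
\]
If $\varepsilon\le\varepsilon_0$, Theorem \ref{T2} gives \eqref{step} with $\delta'=\bar\delta/2$ and $C_0=4$. Lemma \ref{iter} and Morrey's theorem complete the proof. \qed

\begin{remark}\label{rem}
The following variant of De Giorgi's example shows that $\varepsilon$ cannot be arbitrary, for any $p\in(1,n)$. Let $m=n$,
\[
u=\frac x{|x|},\qquad T=|x|^{1-p}\Big(\mathrm{Id}+\frac{p-1}{n-p}\,u\otimes u\Big).
\]
Then $T\in W^{1,1}_{loc}\cap L^{p/(p-1)}_{loc}$ and $\operatorname{div}T=0$. Moreover $T\cdot\nabla u=(n-1)|x|^{-p}$ and $e(\nabla u)\le n|x|^{-p}$. By Young's inequality,
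\[
\ell(x,\xi):=e(\nabla u(x))+3T(x)\cdot(\xi-\nabla u(x))\le3|T||\xi|-|x|^{-p}\le C(n,p)\,e(\xi).
\]
Thus $G=(\ell-e)_+$ satisfies $0\le G\le C(n,p)e$. With $f=e$, every competitor $v$ satisfies
\[
J(v,B)\ge\int_B\ell(x,\nabla v)\,dx=\int_B\ell(x,\nabla u)\,dx=J(u,B).
\]
So the discontinuous map $u$ is a local minimizer.
\end{remark}

\section{Proof of Theorem \ref{T3}}

\subsection{Regularity}
By H.3 and Young's inequality, for every $\varepsilon\in(0,1)$,
\[
|G(x,s,\xi)|\le\varepsilon e(\xi)+1+a(1+|s|)^\alpha+C_\varepsilon b^{\frac p{p-\beta}}(1+|s|)^{\frac{pq_2}{p-\beta}} .
\]
We have $\sigma_1>n/p$ and $\alpha<p<p^*(1-1/\sigma_1)$. The coefficient $b^{p/(p-\beta)}$ lies in $L^\kappa_{loc}$ with $\kappa=r_2/p>n/p$, and \eqref{crit} says that $\frac{pq_2}{p-\beta}\le p^*(1-\frac1\kappa)$. So H.2 holds with arbitrarily small $\varepsilon$, and $u$ is continuous by Theorem \ref{T1}.

Fix a ball $B_0\Subset\Omega$ and a finite $r$ with $n<r\le r_*$. The exponent $r_1$ increases from $n$ to $\infty$ as $\sigma_1$ runs through $(n/p,n/\alpha)$. Decreasing $\sigma_1$, we may therefore assume $r_1=r$. Let $t=p^*/(p^*-\alpha)$, so that $t<n/p<\sigma_1<n/\alpha$. For $x\in B_0$ put
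\[
\mathcal A(x)=\sup\big\{\varrho^\alpha\,(a^t)_{B}^{1/t}:\ B\text{ a ball of radius }\varrho,\ x\in B\subset B_0\big\}.
\]
Then $\mathcal A(x)^t\le C\int_{B_0}a(y)^t|x-y|^{\alpha t-n}dy$. The Hardy--Littlewood--Sobolev inequality gives $\mathcal A\in L^{n\sigma_1/(n-\alpha\sigma_1)}(B_0)$. Hence
\[
g:=1+b^{\frac p{p-\beta}}+\mathcal A^{\frac p{p-\alpha}}\in L^{r/p}(B_0).
\]

Let $B\subset B_0$ be a ball and $U=e(\nabla u)$. Let $v^i\in u^i+W^{1,p}_0(B)$ be $p$-harmonic. Then $\int_Be(\nabla v)\,dx\le\int_BU\,dx$, and $|v^i|\le\sup_{B_0}|u^i|$ by the maximum principle. We use the minimality of $u$, and pass from $G(x,v,\nabla v)$ to $G(x,u,\nabla u)$ through $G(x,v,0)$ and $G(x,u,0)$. This gives
\[
\int_BU-e(\nabla v)\,dx\le\int_Ba|u-v|^\alpha dx+C\int_Bb\,(1+|\nabla u|+|\nabla v|)^\beta dx ,
\]
with $C$ independent of $B$. By the inequalities of H\"older and Sobolev,
\[
(a|u-v|^\alpha)_B\le(a^t)_B^{1/t}\,(|u-v|^{p^*})_B^{\alpha/p^*}\le C\,(U)_B^{\alpha/p}\inf_B\mathcal A .
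\]
Young's inequality now shows that, for every $\nu>0$,
\begin{equation}\label{gap}
\int_BU-e(\nabla v)\,dx\le\nu\int_BU\,dx+C(\nu)\int_Bg\,dx .
\end{equation}

Apply Lemma \ref{conv} with $y=\nabla u^i$ and $z=\nabla v^i$, integrate over $B$ and sum over $i$. The linear terms vanish by the equation for $v^i$. Using \eqref{gap} with $\nu=\eta/C_\eta$ we obtain, for every $\eta>0$,
\[
\int_Be(\nabla u-\nabla v)\,dx\le2\eta\int_BU\,dx+C(\eta)\int_Bg\,dx .
\]
By Theorem \ref{lip} there is $A=A(n,p)\ge1$ such that
\[
U\le A(U)_B+2^{p-1}e(\nabla u-\nabla v)\qquad\text{in }\tfrac12B .
\]
For small $\eta$, Lemma \ref{CZ} applies with $\theta=r/p$ and with a multiple of $g$. Thus $\nabla u\in L^r(\frac12B_0)$, and (i) follows.

\subsection{Optimality}
Let $r=\max\{n,r_*\}$ and $\delta_*=1-n/r\in[0,1)$. Put $p'=p/(p-1)$ and
\[
\psi(x)=(1-|x|^{p'})_+^{p'} .
\]
Choose disjoint balls $B^j=B_{\varrho_j}(x_j)$, $j\ge1$, in a compact subset of $\Omega$, with $\varrho_j=c\,2^{-j^2}$. Define
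\[
w(x)=\sum_{j\ge1}c_j\,\psi\Big(\frac{x-x_j}{\varrho_j}\Big),\qquad c_j=2^{-j}\varrho_j^{\delta_*},\qquad u=(w,0,\dots,0).
\]
Then $\int_\Omega|\nabla w|^rdx=C\sum_j2^{-jr}$, so $w\in W^{1,r}(\Omega)$. For $\delta>\delta_*$ we have $\varrho_j^{-\delta}\operatorname{osc}_{B^j}w\to\infty$, so $w\notin C^{0,\delta}_{loc}(\Omega)$. It remains to find $G$ for which $u$ is a local minimizer.

\emph{Case $r_*=r_2$.} Let
\[
G(x,\xi)=-\min\{|\xi^1|,|\nabla w(x)|\}^p .
\]
The density $e+G$ is nonnegative and vanishes at $\xi=\nabla u(x)$. Hence $u$ is a local minimizer. Since $r\ge r_2$, the function $b=p|\nabla w|^{p-\beta}$ lies in $L^{\sigma_2}$. We have $|G|\le b|\xi|^\beta$, so H.3 holds with $a=0$. If $\beta\le1$, then also
\[
|G(x,\xi)-G(x,\eta)|\le p|\nabla w|^{p-1}\min\{|\nabla w|,|\xi-\eta|\}\le b\,|\xi-\eta|^\beta ,
\]
which is \eqref{Gr}.

\emph{Case $r_*=r_1$.} We claim that there is $\Lambda=\Lambda(n,p)$ such that
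\begin{equation}\label{bump}
\int_{B_1}|\nabla\psi|^pdx\le\int_{B_1}|\nabla z|^p+\Lambda|z-\psi|^\alpha\,dx\qquad\text{for all }z\in W^{1,p}(B_1).
\end{equation}
Truncation does not increase the right side, so we may assume $0\le z\le1$. Then $|z-\psi|\le|z-\psi|^\alpha$. The field
\[
V=|\nabla\psi|^{p-2}\nabla\psi=-(p')^{2p-2}(1-|x|^{p'})\,x
\]
is Lipschitz in $B_1$ and vanishes on $\partial B_1$. By convexity and integration by parts,
\[
\int_{B_1}|\nabla\psi|^p-|\nabla z|^p\,dx\le p\int_{B_1}V\cdot\nabla(\psi-z)\,dx\le p\|\operatorname{div}V\|_\infty\int_{B_1}|z-\psi|\,dx .
\]
This proves \eqref{bump}. Now set
\[
a=\Lambda\sum_jc_j^{p-\alpha}\varrho_j^{-p}\chi_{B^j},\qquad G(x,s)=a(x)\big(|s^1-w(x)|^\alpha-|w(x)|^\alpha\big).
\]
With $\sigma=\max\{\sigma_1,n/p\}$ we have $(p-\alpha)\delta_*=p-n/\sigma$. Therefore
\[
\int_\Omega a^\sigma dx=C\sum_j2^{-j(p-\alpha)\sigma}<\infty ,
\]
and both H.3 and \eqref{Gr} hold with $b=0$. Let $v\in u+W_0^{1,p}(B,\R^m)$, extended by $u$ outside $B$. Rescaling \eqref{bump} to each $B^j$ and summing, we get
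\[
\int_\Omega|\nabla w|^pdx\le\int_\Omega|\nabla v^1|^p+a|v^1-w|^\alpha\,dx .
\]
The contributions of $\Omega\setminus B$ to the two sides are equal and finite. Hence $J(u,B)\le J(v,B)$, and (ii) is proved. \qed

\section{Proof of Theorem \ref{T4}}

In this section we write $\delta=\delta_Q$ and $\mu=n-2+2\delta$. Since
\[
Q-1<\sqrt{(Q-1)(Q+n-1)}<Q+\tfrac{n-2}2,
\]
we have $1-\frac n2<\delta<1$. Squaring $Q-\delta$ gives
\begin{equation}\label{alg}
Q\mu=\delta^2+n-1,\qquad\text{hence}\qquad\mu(Q-\delta)=(1-\delta)(n-1+\delta).
\end{equation}
Moreover $\delta$ has the sign of $n-1-(n-2)Q$, which is the sign of $1-(2n-3)\varepsilon$.

\subsection{Regularity}
Here $0<\delta<1$. Fix $B_R(x_0)\Subset\Omega$. For $t\le R$ let $H(t)$ be the Dirichlet integral of the harmonic map in $u+W_0^{1,2}(B_t,\R^m)$. Comparing $u$ with this map and using H.2, we find $(1-\varepsilon)D\le(1+\varepsilon)H+2P$. Thus
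\begin{equation}\label{QH}
H(t)\le D(t)\le QH(t)+cP(t),\qquad c=\frac2{1-\varepsilon}.
\end{equation}

Let $(Y_j)$ be an orthonormal basis of $L^2(S^{n-1})$ consisting of real spherical harmonics, and let $k_j$ be the degree of $Y_j$. The coefficients
\[
a_j(t)=\int_{S^{n-1}}u(x_0+t\omega)Y_j(\omega)\,d\omega\in\R^m
\]
of the traces of $u$ are locally absolutely continuous in $(0,R]$. By Parseval's identity, $D=\sum_jD_j$ and $H=\sum_jH_j$, where
\[
D_j(t)=\int_0^ts^{n-3}\big(s^2|a_j'|^2+k_j(k_j+n-2)|a_j|^2\big)\,ds,\qquad H_j(t)=k_jt^{n-2}|a_j(t)|^2 .
\]
Completing a square, we obtain for almost every $t$
\begin{align*}
t(D_j-\delta H_j)'&=t^{n-2}|ta_j'-\delta k_ja_j|^2+\big((1-\delta^2)k_j+(1-\delta)(n-2)\big)H_j\\
&\ge(1-\delta)(n-1+\delta)H_j .
\end{align*}
In the last step we used that either $k_j\ge1$ or $H_j=0$. By \eqref{alg} this inequality is the same as
\[
\big(t^{-\mu}(D_j-\delta H_j)\big)'\ge\mu\,t^{-\mu-1}(QH_j-D_j).
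\]

We integrate over $(\varrho,R)$ and sum over $j$. This is legitimate because $\sum_jD_j$ and $\sum_jH_j$ have nonnegative terms and are bounded by $D(R)$. By \eqref{QH} we have $QH-D\ge-cP$ and $(1-\delta)D\le D-\delta H\le D$. Hence
\begin{equation}\label{mono}
(1-\delta)\frac{D(\varrho)}{\varrho^{\mu}}\le\frac{D(R)}{R^{\mu}}+c\mu\int_\varrho^R\frac{P(t)}{t^{\mu+1}}\,dt .
\end{equation}

As $P$ is nondecreasing, \eqref{mono} implies $(1-\delta)D(\varrho)\le(\varrho/R)^\mu D(R)+cP(R)$. So \eqref{step} holds with $\delta'=\delta/2$ and $\tau^\delta=1-\delta$. Lemma \ref{iter} gives $P(t)\le Ct^{n-2+2\delta_\Psi}$ for $t\le R_0$, locally uniformly in $x_0$. Inserting this in \eqref{mono} with $R=R_0$, we obtain
\[
D(\varrho)\le C\varrho^{n-2+2\delta}\Big(1+\int_\varrho^{R_0}t^{2(\delta_\Psi-\delta)-1}dt\Big).
\]
The integral is bounded if $\delta_\Psi>\delta$. It is at most $C\varrho^{2(\delta_\Psi-\delta)}$ if $\delta_\Psi<\delta$, and it equals $\log(R_0/\varrho)$ if $\delta_\Psi=\delta$. Morrey's theorem gives (i).

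\subsection{Optimality}
Let $0<\varepsilon<1$ and define
\[
F(\xi)=\max\Big\{|\xi|^2,\ \frac Q{n-1}N(\xi)\Big\},\qquad G(\xi)=(1-\varepsilon)F(\xi)-|\xi|^2 .
\]
The function $F$ is polyconvex, and $|\xi|^2\le F(\xi)\le Q|\xi|^2$ by \eqref{N1}. Hence $|G(\xi)|\le\varepsilon|\xi|^2$.

The map $u=(|x|^{\delta-1}x,0)$ lies in $W^{1,2}_{loc}(\R^n,\R^m)$ because $\delta>1-\frac n2$. The first $n$ rows of $\nabla u$ form a symmetric matrix $X$ with eigenvalues $|x|^{\delta-1}(\delta,1,\dots,1)$. Therefore
\begin{gather*}
|\nabla u|^2=(\delta^2+n-1)|x|^{2\delta-2},\\
N(\nabla u)=(\operatorname{tr}X)^2-\operatorname{tr}(X^2)=(n-1)\mu\,|x|^{2\delta-2}.
\end{gather*}
By \eqref{alg}, $F(\nabla u)=\frac Q{n-1}N(\nabla u)$. For every ball $B$ and every $v\in u+W^{1,2}_0(B,\R^m)$, identity \eqref{N2} gives
\[
\int_BF(\nabla v)\,dx\ge\frac Q{n-1}\int_BN(\nabla v)\,dx=\frac Q{n-1}\int_BN(\nabla u)\,dx=\int_BF(\nabla u)\,dx .
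\]
So $u$ is a local minimizer. Finally $\delta=0$ when $\varepsilon=\frac1{2n-3}$, and $\delta<0$ when $\varepsilon>\frac1{2n-3}$. This proves (ii). \qed

\end{document}
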